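# Linear multiplicative problems with a single local minimizer: a complexity dichotomy for rational exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** The difficulty of the linear multiplicative problem (LMP) is usually attributed to its non-global local minimizers. We show that exponents of both signs allow all such minimizers to be removed without making the problem easier. Fix rational exponents and append the negative of their sum. If the resulting list has at least three positive and at least two negative entries, then finding a local minimizer is $\mathrm{FP}^{\mathrm{NP}}$-complete, even on instances that have exactly one. For every other rational exponent vector the task lies in PLS, so it is not NP-hard unless NP = coNP. In particular, every LMP with rational data and a given tolerance reduces in polynomial time to minimizing $\ell_1\ell_2\ell_3/\ell_4$ over a polytope on which this function has a single local minimizer. The same hardness holds for quadratic programs of rank three, which answers a question of Pardalos and Vavasis. Rationality matters: finding a local minimizer of $\ell_1\ell_2\ell_3/\ell_4^{\sqrt2}$ is not NP-hard unless NP = coNP. All data and tolerances are encoded in binary.

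**Keywords:** global optimization; linear multiplicative problem; local minimizer; quadratic programming; computational complexity

**Mathematics Subject Classification:** 90C26, 90C20, 90C60

## 1. Introduction

We study the problem

$$(\mathrm{LMP}):\quad \min\ f(y)=\prod_{i=1}^p \ell_i(y)^{\alpha_i}\quad\text{s.t.}\quad y\in\mathcal Y=\{y\in\mathbb R^n\mid Ay\le b\}.$$

Here $\mathcal Y$ is a nonempty rational polytope, and the $\ell_i$ are rational affine functions that are positive on $\mathcal Y$. The exponents $\alpha_i$ are nonzero and may have either sign.

LMP is NP-hard already for a product of two factors [1]. It is commonly solved by branch and bound [2–4], and approximation schemes exist for low-rank objectives [5]. Huang and Gao [4] allow arbitrary real exponents and branch in the $p$-dimensional outer space. Like much of this literature, they connect the difficulty of LMP with the presence of many local solutions. Their general model invites a test of this explanation. Does LMP become easier when it has only one local minimizer, and how does the answer depend on the exponents?

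The closest earlier results concern quadratic programming. Checking local minimality is coNP-hard [6, 7]. Pardalos and Vavasis [8] asked for the complexity of finding a local minimizer over a polytope, and also about the case in which there is only one. Ahmadi and Zhang [9] proved that the first problem is NP-hard. Fearnley et al. [10] proved that finding a KKT point is CLS-complete, and they list the case of a single local minimizer as open [10, Section 6]. The preprint [11] obtains both hardness results on a box with only two negative eigenvalues. The NP-hardness reductions in [9, 11] encode one yes-or-no question and do not guarantee a unique local minimizer for both answers.

To state our results, put $\alpha_0=-\sum_{i=1}^p\alpha_i$. Let $p_+$ and $p_-$ count the positive and the negative entries of $(\alpha_0,\alpha_1,\dots,\alpha_p)$. For fixed $\alpha$, let $\mathrm{Local}(\alpha)$ be the following task: given an instance and a rational $\epsilon>0$ in binary, find a rational feasible point within distance $\epsilon$ of a local minimizer. We prove the following.

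(1) If $\alpha$ is rational, $p_+\ge3$ and $p_-\ge2$, then $\mathrm{Local}(\alpha)$ is $\mathrm{FP}^{\mathrm{NP}}$-complete, even on instances with exactly one local minimizer (Theorems 2 and 3). The reduction is deterministic. In its instances, every other feasible point violates the first- or second-order necessary conditions.

(2) For every other rational $\alpha$, $\mathrm{Local}(\alpha)$ reduces to a problem in PLS. If $p_+\le2$, it is solvable in polynomial time (Theorem 3). Thus the condition in (1) is sharp unless NP = coNP.

(3) Quadratic programming over a polytope with exactly one local minimizer is $\mathrm{FP}^{\mathrm{NP}}$-hard, even when the Hessian has rank three (Theorem 1). This answers the second question of [8].

(4) For four factors, the dichotomy extends to real algebraic exponents. Unless NP = coNP, hardness then also requires all ratios $\alpha_i/\alpha_j$ to be rational (Theorem 4).

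Several ingredients are known. Forcing integrality by one concave square with geometric weights is Matsui's idea [1]. Hiding an NP question in the tangent cone of a degenerate KKT point goes back to [6, 7, 9]. Descending paths on a sloping planar background appear in [12, 13], and our approximation of the parabola is a folding construction of the type in [14]. The new step is to link exponentially many degenerate vertices in a four-dimensional outer space, so that a witness found at one vertex leads downhill to the next. We then use coordinatewise multiplication in the outer space to carry the degeneracies exactly from a quadratic function to a product of powers.

Section 2 constructs the quadratic problem. Section 3 transfers it to LMP. Section 4 proves the upper bounds, and Section 5 concludes.

## 2. A quadratic problem with a single local minimizer

$\mathrm{FP}^{\mathrm{NP}}$ is the class of functions computable in polynomial time with an NP oracle. We call a task *$\mathrm{FP}^{\mathrm{NP}}$-hard* if every such function can be computed in polynomial time with one call to any solver for the task. It is *complete* if it can also be solved in polynomial time with an NP oracle. TFNP is the class of total search problems with short, efficiently checkable solutions, and it contains the local search class PLS [15]. A task that reduces to a TFNP problem is not NP-hard unless NP = coNP [16].

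Krentel [17] proved that finding the lexicographically largest satisfying assignment of a Boolean formula is $\mathrm{FP}^{\mathrm{NP}}$-hard. We may assume conjunctive normal form, by placing auxiliary variables last. We may also assume that the zero assignment is satisfying: add a new first variable and put its negation in every clause. Fix such a formula in $k$ variables. Let $S\subseteq\{0,1\}^k$ be its set of satisfying assignments, and let $x^*$ be the largest.

**Definition 1.** Let $F$ be twice continuously differentiable near a polytope $\mathcal Y$. A point $y\in\mathcal Y$ is a *KKT point* if $\nabla F(y)^T(y'-y)\ge0$ for all $y'\in\mathcal Y$. Its *critical face* $C(y)$ is the set of $y'\in\mathcal Y$ for which equality holds. A KKT point is

(i) a *second-order point* if $(y'-y)^T\nabla^2F(y)(y'-y)\ge0$ for all $y'\in C(y)$;

(ii) a *weak point* if $\nabla^2F(y)$ is positive semidefinite on the direction space of the smallest face containing $y$.

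Every local minimizer is a second-order point, and every second-order point is weak.

### 2.1. Linear relaxation

Set

$$\sigma=4^{-k},\qquad \theta=2^{-20}\sigma^4,\qquad \eta=\theta^3,\qquad \mu=5\eta/\sigma,\qquad h=\eta^2/64 .$$

Then

$$3\theta^4\le\eta,\qquad 20\eta\le\mu\le10^{-5}\theta^2\sigma^3. \tag{2.1}$$

For $x\in[0,1]^k$, define $c(x)=1+\sum_{i=1}^k4^{-i}x_i\in[1,4/3]$. On binary vectors, $c$ increases strictly with the lexicographic order, and its values are multiples of $\sigma$. For a pair $(x,x')$ we abbreviate

$$c=c(x),\qquad c'=c(x'),\qquad a=\theta c',\qquad \xi=c+a .$$

Let $\mathcal R_1$ be the polytope with a variable $X_I\in[0,1]$ for each $I\subseteq\{1,\dots,k\}$ with $1\le|I|\le4$, subject to two kinds of constraints. First, for disjoint nonempty $I,J$ with $|I\cup J|\le 4$, impose the McCormick inequalities [18]

$$X_I+X_J-1\le X_{I\cup J}\le\min\{X_I,X_J\}.$$

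Second, for $x=(X_{\{1\}},\dots,X_{\{k\}})$, require the literals of each clause to sum to at least one. Define $\mathcal R_2$ in the same way on $2k$ indices, with singleton variables $(x,x')$. In $\mathcal R_2$ the clause inequalities are imposed on both $x$ and $x'$, and we add the constraint $c'-c\ge\sigma$.

For a polynomial $g$ of degree at most four in the singleton variables, let $\langle g\rangle$ be its linearization: reduce $g$ to multilinear form and replace each monomial by its variable $X_I$. The McCormick inequalities have three consequences.

- Any two singleton variables and their product variable are the moments of a probability distribution on $\{0,1\}^2$.
- Binary singleton variables determine all other variables.
- If $x$ is binary and $g_1,g_2$ have degree at most two, then

$$\langle g_1(x)g_2(x')\rangle=g_1(x)\langle g_2(x')\rangle. \tag{2.2}$$

Since $a^2$ has nonnegative coefficients, we also have $\theta^2\le\langle a^2\rangle\le16\theta^2/9$.

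Put $g=c$ on $\mathcal R_1$ and $g=\xi$ on $\mathcal R_2$, and let $V=\langle g^2\rangle-g^2$. A hat denotes evaluation after rounding each singleton variable to a nearest integer. Let $\Delta$ be the sum of the absolute rounding errors.

**Lemma 1.** *We have $V\ge\sigma^2\Delta/6$ on $\mathcal R_1$ and $V\ge\theta^2\sigma^2\Delta/6$ on $\mathcal R_2$. If $\Delta<\sigma$, the rounded point is feasible. If $V\le10\mu$, then*

$$\Delta<\sigma,\qquad (g-\hat g)^2\le V/100,\qquad \mu\Delta\le V/100. \tag{2.3}$$

*Proof.* Write $X_i$ for the singleton variables, $\delta_i$ for their absolute rounding errors, and $\gamma_i$ for their coefficients in $g$. Each coefficient is at most a quarter of the preceding one, so $\sum_{j>i}\gamma_j\le\gamma_i/3$. The covariance of two binary random variables with means $X_i,X_j$ has absolute value at most $X_i(1-X_i)$. Hence

$$V\ge\frac13\sum_i\gamma_i^2X_i(1-X_i)\ge\frac16\sum_i\gamma_i^2\delta_i .$$

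This gives both lower bounds. By the Cauchy–Schwarz inequality it also gives $(g-\hat g)^2\le6\Delta V$.

At binary points, clause sums are integers and $c'-c$ is a multiple of $\sigma$. So rounding preserves feasibility when $\Delta<\sigma$. Finally, $V\le10\mu$ implies $\Delta\le6\cdot10^{-4}\sigma$ by (2.1), and (2.3) follows. □

We also need a polygon $\Pi$ such that $\omega\ge\tau^2$ for all $(\tau,\omega)\in\Pi$, and such that each $\tau\in[0,4]$ admits $(\tau,\omega)\in\Pi$ with $\omega\le\tau^2+h$. Put $m_j=2^{2-j}$ and take the least $J$ with $m_J^2\le h$. Let $\Pi$ be the projection of

$$u_0=\tau\in[0,4],\qquad |u_{j-1}-m_j|\le u_j\le m_j\quad(1\le j\le J),\qquad \omega=m_J^2+\sum_{j=1}^J(2m_ju_{j-1}-m_j^2).$$

Summing the inequalities $u_{j-1}^2\le u_j^2+2m_ju_{j-1}-m_j^2$ proves the first property. The choice $u_j=|u_{j-1}-m_j|$ proves the second. This description has size polynomial in $k$.

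### 2.2. Construction of the problem

Write a point of $\mathbb R^4$ as $P=(v,w)$, with $v=(t_1,t_2,s)$ and $t=(t_1,t_2)$. Define

$$Q(v)=s^2-t_1^2-t_2^2,\qquad q(P)=w+Q(v).$$

We write $Q(\cdot,\cdot)$ for the associated symmetric bilinear form. The slope of $q$ from $P$ toward $P'$ is

$$D(P,P')=\nabla q(P)^T(P'-P)=q(P')-q(P)-Q(v'-v). \tag{2.4}$$

Let $\mathcal H=[1,2]\times[0,1/2]$. We define five polytopes, each with an affine map to $\mathbb R^4$.

**Apexes $\mathcal Y_1$.** The variables are $X\in\mathcal R_1$, and
$$v=(c,-1,1),\qquad w=\langle c^2\rangle-\mu c.$$

**Rims $\mathcal Y_2$.** The variables are $X\in\mathcal R_2$, and
$$v=(\xi,-\langle a^2\rangle/2,0),\qquad w=\langle\xi^2\rangle-\mu c.$$

**Outgoing lines $\mathcal Y_3$.** The constraints are $X\in\mathcal R_2$, $0\le t_2\le1/2$, $t_1=\xi+t_2$, $(t_1+t_2,\omega)\in\Pi$ and $|t_1-c'|\le e\le1$. The map is
$$v=(t_1,t_2,0),\qquad w=\tfrac12(\langle\xi^2\rangle+\omega)-\mu c+\eta(e-2).$$

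**Incoming lines $\mathcal Y_4$.** The constraints are $X\in\mathcal R_1$, $0\le t_2\le1/2$ and $(t_2,\omega)\in\Pi$. The map is
$$v=(c,t_2,0),\qquad w=\langle c^2\rangle+\omega-\mu c+\eta(1+t_2).$$

**Background $\mathcal Y_5$.** The constraints are $t\in\mathcal H$ and $(t_i,\omega_i)\in\Pi$ for $i=1,2$. The map is
$$v=(t_1,t_2,0),\qquad w=\omega_1+\omega_2+\eta t_1.$$

On $\mathcal Y_3,\mathcal Y_4,\mathcal Y_5$ we have $t\in\mathcal H$. On $\mathcal Y_2$ we have $t_1\in[1,2]$ and $-\theta^2\le t_2\le0$. Substitution gives

$$\begin{aligned}
\mathcal Y_1:&\quad q=V-\mu c,\\
\mathcal Y_2:&\quad q=V-\mu c-\langle a^2\rangle^2/4\ \ge\ V-\mu c-\theta^4,\\
\mathcal Y_3:&\quad q\ge V/2-\mu c+\eta(|t_1-c'|-2),\\
\mathcal Y_4:&\quad q\ge V-\mu c+\eta(1+t_2),\\
\mathcal Y_5:&\quad q\ge\eta t_1 .
\end{aligned}\tag{2.5}$$

Write $\mathcal Y_j=\{u\mid A_ju\le b_j\}$, including explicit bounds on all variables. As in [19], form the polytope

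$$\mathcal Y=\Big\{(u^j,\lambda_j)_{j=1}^5\ \Big|\ A_ju^j\le\lambda_jb_j,\ \lambda_j\ge0,\ \textstyle\sum_j\lambda_j=1\Big\}.$$

We identify $\mathcal Y_j$ with the face $\lambda_j=1$. Every $y\in\mathcal Y$ is a convex combination $\sum_{\lambda_j>0}\lambda_jy^j$ with $y^j\in\mathcal Y_j$. The five affine maps extend to one linear map $y\mapsto P(y)$, and we put

$$F_0(y)=q(P(y)).$$

Order the coordinates so that the singleton variables of $\mathcal Y_1$ come first. Each $x\in S$ gives a vertex $y_x\in\mathcal Y_1$, which we call the *apex of $x$*. Its image $P_x$ has value $-\mu c(x)$.

The construction works as follows. A better assignment $x'$ gives a direction of zero slope and negative curvature from $P_x$ to a rim. From there an outgoing line descends to the incoming line $t_1=c(x')$, which descends to $P_{x'}$. Points that are far from binary have high values and descend to the background. The background descends to the incoming line of the zero assignment.

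### 2.3. Property analysis

**Lemma 2.** *For every $\bar x\in S$, the apex $y_{\bar x}$ is a KKT point of $F_0$. Its critical face is the convex hull of $y_{\bar x}$ and the points of $\mathcal Y_2$ with $x=\bar x$.*

*Proof.* Put $\bar c=c(\bar x)$ and $B=\langle(c-\bar c)^2\rangle$. We have $\langle(x_i-\bar x_i)^2\rangle=|x_i-\bar x_i|$. This number also bounds the absolute values of $\langle(x_i-\bar x_i)(x_j-\bar x_j)\rangle$ and $\langle(x_i-\bar x_i)x'_j\rangle$. Summing as in Lemma 1, we obtain

$$B\ge\frac{\sigma^2}{3}\|x-\bar x\|_1,\qquad |\langle(c-\bar c)a\rangle|\le\theta\|x-\bar x\|_1,\qquad |c-\bar c|\le\|x-\bar x\|_1. \tag{2.6}$$

By (2.4), the slope $D(P_{\bar x},P)$ equals

$$B-\mu(c-\bar c)\ \text{ on }\mathcal Y_1,\qquad B+2\langle(c-\bar c)a\rangle-\mu(c-\bar c)\ \text{ on }\mathcal Y_2 .$$

Since $2\theta+\mu<\sigma^2/3$, both expressions are nonnegative and vanish exactly when $x=\bar x$.

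On the other three pieces, $t_2\ge0$ and

$$D(P_{\bar x},P)=q(P)+\mu\bar c+(t_1-\bar c)^2+t_2^2+2t_2 .$$

This is positive on $\mathcal Y_5$. On $\mathcal Y_4$ it is at least $B-\mu(c-\bar c)+\eta>0$. On $\mathcal Y_3$ we have $(t_1-\bar c)^2+t_2^2\ge(\xi-\bar c)^2/2$. Hence, by (2.5) and (2.6),

$$D(P_{\bar x},P)\ge\tfrac12\langle(\xi-\bar c)^2\rangle-\mu-2\eta\ge\tfrac12\langle a^2\rangle-\mu-2\eta>0 .$$

The slope is affine in $P$, so the lemma follows. □

**Lemma 3.** *If $P$ is the image of a point of $\mathcal Y_2\cup\mathcal Y_3\cup\mathcal Y_4\cup\mathcal Y_5$, then $D(P,P')<0$ for some $P'\in P(\mathcal Y)$.*

*Proof.* Call a pair $(t,\Lambda)$ with $t\in\mathcal H$ *ideal* if it has one of the following forms:

- background: $\Lambda=\eta t_1$;
- incoming: $t_1=c(x)$ and $\Lambda=-\mu c(x)+\eta(1+t_2)$, where $x\in S$;
- outgoing: $t_1=\xi+t_2$ and $\Lambda=-\mu c+\eta(|t_1-c'|-2)$, where $x,x'\in S$ and $c'>c$.

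For every ideal pair, $P(\mathcal Y)$ contains a point with $v=(t,0)$ and $q\le\Lambda+2h$. We say that this point *realizes* the pair.

**Step 1.** We find an ideal pair $(\hat t,\hat\Lambda)$ such that

$$q(P)\ge\hat\Lambda+2\|t-\hat t\|^2. \tag{2.7}$$

On $\mathcal Y_5$, take the background pair at $t$.

On the other pieces, suppose first that $V>10\mu$. Then $q(P)\ge3\mu$ by (2.5). Take the background pair at the point of $\mathcal H$ nearest to $t$. It satisfies (2.7), because $\hat\Lambda\le2\eta$ and $\|t-\hat t\|\le\theta^2$.

Suppose now that $V\le10\mu$, and round by Lemma 1.

- On $\mathcal Y_4$, take the incoming pair at $(\hat c,t_2)$. Then $q(P)\ge\hat\Lambda+V-\mu\Delta$ and $2\|t-\hat t\|^2\le V/50$.
- On $\mathcal Y_3$, take the outgoing pair at $(\hat\xi+t_2,t_2)$. Then $q(P)\ge\hat\Lambda+V/2-(\mu+2\eta)\Delta$ and $2\|t-\hat t\|^2\le V/50$.
- On $\mathcal Y_2$, take the outgoing pair at $(\hat\xi,0)$, for which $\hat\Lambda\le-\mu\hat c-\eta$. Then $q(P)\ge\hat\Lambda+V-\mu\Delta+\eta-\theta^4$ and $2\|t-\hat t\|^2\le V/50+2\theta^4$.

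In each case, (2.7) follows from (2.1) and (2.3).

**Step 2.** Put $\delta=\eta/8$. Suppose that the pair is incoming and $\hat t_2<\delta$. Then $P$ comes from $\mathcal Y_4$ and $t_2=\hat t_2$. By (2.4) and (2.7),

$$D(P,P_{\hat x})=-\mu\hat c-q(P)+(t_1-\hat c)^2+2t_2+t_2^2\le-\eta+3\delta<0 .$$

In every other case we find an ideal pair $(t',\Lambda')$ with

$$\hat\Lambda-\Lambda'\ge2\|\hat t-t'\|^2+\eta^2/16. \tag{2.8}$$

For a background pair with $\hat t_1\ge1+\delta$, decrease $t_1$ by $\delta$. For an incoming pair with $\hat t_2\ge\delta$, decrease $t_2$ by $\delta$. For an outgoing pair with $|\hat t_1-\hat c'|\ge\delta$, move along its line so that $t_1$ approaches $\hat c'$ by $\delta$. This last move stays in $\mathcal H$, because $0\le\hat c'-\hat\xi\le1/2$. Each move lowers $\Lambda$ by $\eta^2/8$ and has squared length at most $\eta^2/32$, so (2.8) holds.

Two cases remain. From a background pair with $\hat t_1<1+\delta$, pass to the incoming pair of $0\in S$ with the same $t_2$. From an outgoing pair with $|\hat t_1-\hat c'|<\delta$, pass to the incoming pair of $\hat x'$ with the same $t_2$. The distance moved is less than $\delta$. Since $\mu\sigma=5\eta$, the level $\Lambda$ falls by at least $\eta$. Again (2.8) holds.

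Let $P'$ realize $(t',\Lambda')$. Then (2.7) and (2.8) give

$$D(P,P')=q(P')-q(P)+\|t-t'\|^2\le2h-\eta^2/16<0 .\qquad\square$$

**Lemma 4.** *The weak points of $F_0$ on $\mathcal Y$ are exactly the apexes $y_x$, $x\in S$.*

*Proof.* The apexes are KKT vertices, so they are weak. Conversely, let $y=\sum\lambda_jy^j$ be weak. Write $P=(v,w)$ for its image, and $P^j=(v^j,w^j)$ for the images of the components with $\lambda_j>0$. These components lie in the smallest face containing $y$. Therefore

$$D(P,P^j)=0,\qquad Q(v^i-v^j)\ge0 .$$

The form $Q$ is negative definite on the plane $s=0$. Hence all components with $j\ge2$ have the same $v^j$, and by the first equation they have the same $w^j$. Call their common image $P^0$. Thus $P=\lambda P^1+(1-\lambda)P^0$, where $\lambda=\lambda_1$. By Lemma 3, $\lambda>0$.

**Step 1: $y^1$ is an apex.** In this step $c$, $V$ and $\Delta$ refer to $y^1$, and $v=(t_1,t_2,\lambda)$. We have $v^1-v=(1-\lambda)(v^1-v^0)$ and $t_2^0\ge-\theta^2$. It follows that

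$$0\le Q(v^1-v)\le2\theta^2-(t_1-c)^2. \tag{2.9}$$

This also holds when $\lambda=1$.

Moreover, $t_2\ge-\lambda-\theta^2$. Let $P'$ realize the background pair at $(t_1,\max\{t_2,0\})$. Then

$$0\le D(P,P')\le3\eta-q(P)+(\lambda+\theta^2)^2-\lambda^2,$$

so $q(P)\le3\theta^2$. Since $D(P,P^1)=0$, we get $q(P^1)=q(P)+Q(v^1-v)\le5\theta^2$, and hence $V\le6\theta^2$. Lemma 1 now gives $\Delta\le36\theta^2/\sigma^2\le\theta$ and $\hat x\in S$. By (2.9), $|t_1-c|\le2\theta$. Therefore

$$\begin{aligned}
0\le D(P,P_{\hat x})-D(P,P^1)&=-V+(\hat c-t_1)^2-(c-t_1)^2-\mu(\hat c-c)\\
&\le\Delta\,(-\sigma^2/6+6\theta).
\end{aligned}$$

The last factor is negative, so $\Delta=0$. Thus $y^1=y_x$ for some $x\in S$.

**Step 2: $\lambda=1$.** Suppose that $r=1-\lambda>0$. The derivative of $q$ along the segment from $P_x$ to $P^0$ vanishes at $P$. That is,

$$D(P_x,P^0)+2rQ(v^0-v^1)=0 .$$

Both terms are nonnegative, so both are zero. By Lemma 2, $P^0$ comes from a point of $\mathcal Y_2$ with first block $x$. From now on, $a$ and $V$ refer to that point. Put $m=\langle a^2\rangle$, and define the vector of polynomials

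$$d=(a,\ 1-a^2/2,\ -1). \tag{2.10}$$

Then $v^0-v^1=\langle d\rangle$. By (2.2), $V=m-a^2$, so $0=Q(\langle d\rangle)=V-m^2/4$. In particular, $V\le\theta^4\le10\mu$.

Let $\hat P$ be the image of the rounded point of $\mathcal Y_2$, which is feasible by Lemma 1. Both $P$ and $\hat P$ have zero slope from $P_x$, and $Q(\langle d\rangle)=0$. Hence

$$D(P,\hat P)=2rQ(\langle d\rangle,\hat d)=r\Big(V+(a-\hat a)^2-\frac{m\hat a^2}{2}\Big)\le\frac{rm}{4}\,(1.01\,m-2\theta^2)<0 .$$

Here we used (2.3), $\hat a\ge\theta$ and $m\le16\theta^2/9$. This contradicts the KKT condition at $y$. □

**Theorem 1.** *The polytope $\mathcal Y$ and the quadratic function $F_0=w+s^2-t_1^2-t_2^2$ can be constructed from the formula in polynomial time. The only second-order point of $F_0$ on $\mathcal Y$ is the vertex $y_{x^*}$, whose first $k$ coordinates are $x^*$. Consequently, finding the minimizer of a rank-three quadratic program over a polytope is $\mathrm{FP}^{\mathrm{NP}}$-hard, even to within distance $1/4$ and under the promise that there is exactly one local minimizer.*

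*Proof.* The construction has polynomially many variables and constraints, and all its numbers have polynomial encoding length. By Lemma 4, every second-order point is an apex.

Let $x\in S$ with $x\ne x^*$. The pair $(x,x^*)$ defines a binary point $y'\in\mathcal Y_2$, which lies in $C(y_x)$ by Lemma 2. For this point,

$$(y'-y_x)^T\nabla^2F_0\,(y'-y_x)=2Q(d)=-a^4/2\le-\theta^4/2. \tag{2.11}$$

So $y_x$ is not a second-order point. A global minimizer exists and is a second-order point, so it must be $y_{x^*}$. □

## 3. The multiplicative problem and its complexity analysis

On a small region of the outer space, $\ln f$ is close to a quadratic function. Closeness alone does not suffice here, because a small error in a zero slope can create a new local minimizer. We first show that this is the only obstruction.

Below, $K$ denotes a computable bound of the form $2^{\mathrm{poly}}$ in the input length. Its value may increase from line to line.

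### 3.1. Stability of weak points

**Lemma 5.** *Let $F_0$ be a rational quadratic function whose weak points on a rational polytope $\mathcal Y$ are all vertices. One can compute in polynomial time a rational $\delta>0$ with the following property. Suppose that $F$ is twice continuously differentiable near $\mathcal Y$, and that*

*(i) the gradients of $F$ and $F_0$, and their Hessians, differ in norm by at most $\delta$ on $\mathcal Y$;*

*(ii) for every weak point $\bar y$ of $F_0$, we have $\nabla F(\bar y)^T(y-\bar y)=0$ for all $y$ in the critical face $C(\bar y)$ of $F_0$.*

*Then every weak point of $F$ is a weak point of $F_0$.*

*Proof.* We use two standard facts about rational data of polynomial encoding length [20, 21].

- If a quadratic form is not positive semidefinite on a rational subspace, then it is at most $-1/K$ at some unit vector of that subspace.
- If a point violates a linear system by at most $\gamma\le1/K$, then the system has a solution within distance $K\gamma$ of that point. The bound depends on the dimension and on the encoding length of a row, but not on the number of rows.

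Let $y$ be a weak point of $F$, let $G$ be the smallest face containing it, and put $H=\nabla^2F_0$. For $\delta$ small enough, the first fact shows that $H$ is positive semidefinite on the direction space of $G$. Consider the polyhedron

$$T=\{y'\in G\mid \nabla F_0(y')^T(u'-u)\ge0\text{ for all vertices }u\text{ of }G\text{ and }u'\text{ of }\mathcal Y\}.$$

The point $y$ satisfies these inequalities with $F$ in place of $F_0$. By (i) and the second fact, $T$ is nonempty. Every point of $T$ is a weak point of $F_0$, and hence a vertex. Since $T$ is convex, it consists of one vertex $\bar y$. The inequalities defining $T$ also show that $G\subseteq C(\bar y)$.

Suppose that $y\ne\bar y$, and put $e=(y-\bar y)/\|y-\bar y\|$. For vertices $u\in G$ and $u'\in C(\bar y)$, condition (ii) gives

$$(\nabla F(y)-\nabla F(\bar y))^T(u'-u)\ge0 .$$

Integrating the Hessian of $F$ from $\bar y$ to $y$ and using (i), we obtain $e^TH(u'-u)\ge-K\delta$. For vertices $u\in G$ and $u'\notin C(\bar y)$, the number $\nabla F_0(\bar y)^T(u'-u)$ is a positive rational of polynomial encoding length, so it is at least $1/K$.

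For sufficiently small $r>0$, the point $\bar y+re$ therefore lies in $G$ and violates the system defining $T$ by at most $Kr\delta$. Its distance from $T$ is $r$. The second fact gives $r\le K^2r\delta$, which is false if $\delta<K^{-2}$. Hence $y=\bar y$. □

### 3.2. Construction of the factors

**Theorem 2.** *Fix a rational $\alpha$ with $p_+\ge3$ and $p_-\ge2$. From the formula one can construct in polynomial time rational affine functions $\ell_1,\dots,\ell_p:\mathcal Y\to[1/2,3/2]$ such that $y_{x^*}$ is the only second-order point of $f=\prod_i\ell_i^{\alpha_i}$ on $\mathcal Y$. In particular, it is the only local minimizer.*

*Proof.* **Step 1: three directions in the outer space.** Put $Q_\alpha(u)=-\frac12\sum_{i=1}^p\alpha_iu_i^2$. Suppose that $\tilde u\in\mathbb R^{p+1}$ satisfies $\sum_{j=0}^p\alpha_j\tilde u_j=0$, and set $u_i=\tilde u_i-\tilde u_0$. Since $\sum_{j=0}^p\alpha_j=0$, we have

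$$\alpha^Tu=0,\qquad Q_\alpha(u)=-\tfrac12\sum_{j=0}^p\alpha_j\tilde u_j^2 .$$

Those $\tilde u$ supported on three chosen positive entries form a plane on which this form is negative definite. Those supported on two chosen negative entries form a line on which it is positive definite, and this line is orthogonal to the plane. We thus obtain rational $Q_\alpha$-orthogonal vectors $e_1,e_2,e_3$ with $\alpha^Te_j=0$, on which $Q_\alpha$ has signs $-,-,+$.

Let $\rho\in(0,1/2]$ be rational. Rescale the $e_j$ by rationals so that each $|Q_\alpha(e_j)|$ is within $\rho$ of one. Let $E$ be the matrix with these columns. Its entries are bounded independently of $\rho$, and the coefficients of $Q_\alpha(Ev)-Q(v)$ are at most $\rho$ in absolute value. Fix also a rational vector $\nu$ with $\alpha^T\nu=1$.

**Step 2: the factors.** On $\mathcal Y_1,\mathcal Y_3,\mathcal Y_4,\mathcal Y_5$, define

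$$\ell=\mathbf 1+\rho Ev+\rho^2w\,\nu .$$

On $\mathcal Y_2$, use the polynomials $v_A=(c,-1,1)$ and $w_A=c^2-\mu c$, together with $d$ from (2.10). Writing $\circ$ for the coordinatewise product, define

$$\ell=\big\langle(\mathbf 1+\rho Ev_A+\rho^2w_A\nu)\circ(\mathbf 1+\rho Ed)\big\rangle. \tag{3.1}$$

The polynomial in (3.1) has degree at most four, so this is an affine map on $\mathcal Y_2$. Extend $\ell-\mathbf 1$ linearly to $\mathcal Y$, as before, and put $F=\rho^{-2}\ln f$.

**Step 3: $F$ is close to $F_0$.** Direct calculation gives

$$v_A+d=(\xi,-a^2/2,0),\qquad w_A-2Q(v_A,d)=\xi^2-\mu c .$$

The linearizations of the right-hand sides are the maps $v$ and $w$ on $\mathcal Y_2$. Also, $\alpha^T(u\circ u')=-2Q_\alpha(u,u')$. Expanding (3.1), we find that on all of $\mathcal Y$

$$\ell(y)=\mathbf 1+\rho Ev(y)+\rho^2R(y).$$

Here $R$ is linear with coefficients bounded by $K$, and the coefficients of $\alpha^TR-w$ are bounded by $K\rho$. The bound $K$ does not depend on $\rho$. For $\rho\le1/K$, all factors lie in $[1/2,3/2]$.

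Write $\ln(1+u)=u-u^2/2+\psi(u)$. For $|u|\le1/2$ and $j=0,1,2$, we have $\psi^{(j)}(u)=O(|u|^{3-j})$. Since $\alpha^TE=0$,

$$F=\alpha^TR+Q_\alpha(Ev+\rho R)+\rho^{-2}\sum_i\alpha_i\psi(\ell_i-1).$$

It follows that the values, gradients and Hessians of $F$ and $F_0$ differ by at most $K\rho$ on $\mathcal Y$.

**Step 4: the zero slopes are exact.** Let $x\in S$, and let $y\in\mathcal Y_2$ have first block $x$. By (2.2) and (3.1),

$$\ell(y)=\ell(y_x)\circ(\mathbf 1+\rho E\langle d\rangle).$$

Therefore

$$\nabla F(y_x)^T(y-y_x)=\rho^{-2}\sum_i\alpha_i\frac{\ell_i(y)-\ell_i(y_x)}{\ell_i(y_x)}=\rho^{-1}\alpha^TE\langle d\rangle=0. \tag{3.2}$$

By Lemmas 2 and 4, this is condition (ii) of Lemma 5.

**Step 5: conclusion.** Let $\delta$ be given by Lemma 5, and let $M$ be a bound of polynomial encoding length on the diameter of $\mathcal Y$. Choose $\rho$, of polynomial encoding length, such that

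$$K\rho\le\min\{\delta,\ \eta,\ \theta^4/(4M^2)\}.$$

By Lemmas 4 and 5, every weak point of $F$ is an apex. If $x\ne x^*$, the direction in (2.11) has zero slope for $F$ by (3.2), and its curvature for $F$ is at most $-\theta^4/4$. Hence the only second-order point of $F$ is $y_{x^*}$, the global minimizer. Finally, $f=\exp(\rho^2F)$ and $F$ have the same second-order points. □

### 3.3. Complexity analysis

As in [4], call a feasible point *$\epsilon$-optimal* if $\ln f$ at that point is within $\epsilon$ of its minimum.

**Corollary 1.** *Fix a rational $\alpha$ with $p_+\ge3$ and $p_-\ge2$, for example $\alpha=(1,1,1,-1)$.*

*(i) On instances with exactly one local minimizer, $\mathrm{Local}(\alpha)$ is $\mathrm{FP}^{\mathrm{NP}}$-hard, even for $\epsilon=1/4$. On the same instances, finding an $\epsilon$-optimal point, with $\epsilon$ given in binary, is also $\mathrm{FP}^{\mathrm{NP}}$-hard.*

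*(ii) Let an LMP be given with any number of factors, any rational exponents and a tolerance $\epsilon$ in binary. One can construct in polynomial time an LMP with exponents $\alpha$ and exactly one local minimizer. From that minimizer, an $\epsilon$-optimal point of the given problem can be recovered in polynomial time.*

*Proof.* (i) Rounding any point within distance $1/4$ of $y_{x^*}$ recovers $x^*$. Also, the minimum of $\rho^{-2}\ln f$ is within $\eta$ of $-\mu c(x^*)$, while distinct values of $\mu c$ on $S$ differ by at least $5\eta$. So the value at a $\rho^2\eta$-optimal point determines $x^*$.

(ii) The function $\ln f$ is $K$-Lipschitz. Write a global minimizer as a convex combination of at most $n+1$ vertices and round the weights. This gives an $\epsilon/2$-optimal feasible point whose encoding length has a polynomial bound. At any rational feasible point, $\ln f$ can be evaluated within $\epsilon/4$ in polynomial time. Among feasible points within the length bound, take the lexicographically first one with least computed value. It is $\epsilon$-optimal, and it can be found by binary search with an NP oracle. Now apply (i). □

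## 4. Upper bounds and sharpness

In this section $\alpha$ is a fixed vector of real algebraic numbers. Put $L(z)=\sum_i\alpha_i\ln z_i$ and $\mathcal Z=\ell(\mathcal Y)$. Every preimage of a local minimizer of $L$ on $\mathcal Z$ is a local minimizer of $f$.

We use Baker's theorem [22] in the following form. Fix the number of terms and a bound on the degrees. There is a constant $C$ such that a nonzero sum $\sum_j\beta_j\ln\gamma_j$, with real algebraic $\beta_j$ and positive algebraic $\gamma_j$ of height at most $2^s$, $s\ge2$, has absolute value at least $2^{-Cs^C}$.

**Lemma 6.** *Given a bounded number of positive rational points in $\mathbb R^p$, one can compute in polynomial time a minimizer of $L$ on their convex hull, together with its convex weights. These are algebraic numbers of bounded degree. Any two minimum values of this kind are equal or differ by at least $1/K$.*

*Proof.* Work in the simplex of weights. The gradient of $L$ is a rational function. Hence, for each face, the critical points in its relative interior form a semialgebraic set with a bounded number of variables and constraints, and bounded degree. Each connected component of this set is connected by piecewise smooth paths, so $L$ is constant on it.

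A point of each component can be computed in polynomial time, with bounded degree and polynomial encoding length [23]. One of these points is a minimizer. The difference of the values at two such points is a linear form in $2p$ logarithms. Baker's theorem gives the separation, which allows exact comparison in polynomial time. □

By Carathéodory's theorem, the minimum of $L$ on $\mathcal Z$, or on a rational slice of $\mathcal Z$, is a value of this kind.

**Lemma 7.** *If a KKT point $z$ of $L$ on $\mathcal Z$ is a local minimizer on $C(z)$, then it is a local minimizer on $\mathcal Z$.*

*Proof.* Write a nearby point of $\mathcal Z$ as $z'=z+u+u'$. Here $u$ is a nonnegative combination of the vectors from $z$ to the vertices of $C(z)$, and $u'$ is such a combination for the other vertices. The coefficients can be taken to be $O(\|z'-z\|)$. Then $z+u\in C(z)$, so $L(z+u)\ge L(z)$. Near $z$, the function $L$ has positive slope along every generator of $u'$. Hence $L(z')\ge L(z+u)$. □

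**Theorem 3.** *Fix a real algebraic $\alpha$.*

*(i) $\mathrm{Local}(\alpha)$ can be solved in polynomial time with an NP oracle.*

*(ii) If $p_-=1$, it reduces to a problem in PLS.*

*(iii) If $p_+\le2$, it can be solved in polynomial time.*

*Proof.* (i) For each tuple of $p+1$ vertices of $\mathcal Y$, Lemma 6 gives the minimum of $L$ on the convex hull of their images, to any polynomial number of bits. Binary search with an NP oracle finds a tuple with least computed value. By the separation in Lemma 6, its convex hull contains a global minimizer. Rounding the weights of this minimizer gives the required point.

For (ii) and (iii), put $\ell_0=1$. For any index $j$ we have $f=\prod_{i=0}^p(\ell_i/\ell_j)^{\alpha_i}$. The Charnes–Cooper map $y\mapsto(y,1)/\ell_j(y)$ [24] takes $\mathcal Y$ onto a rational polytope and makes these ratios linear. The map and its inverse are $K$-Lipschitz. We may therefore delete any one entry of $(\alpha_0,\dots,\alpha_p)$ and use the remaining nonzero entries as the exponents.

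(ii) Delete the negative entry. Then $L$ is strongly concave on $\mathcal Z$, with modulus at least $1/K$. Given a vertex $y$ with image $z$, minimize $\nabla L(z)^T\ell(y')$ over $y'\in\mathcal Y$. Then minimize and maximize each factor over the optimal face. This either finds an optimal vertex $y'$ with $\ell(y')\ne z$, or shows that none exists.

In the first case, strong concavity gives $L(\ell(y'))\le L(z)-1/K$, and we take $y'$ as the neighbor of $y$. In the second case, $z$ is a KKT point with $C(z)=\{z\}$, so it is a local minimizer by Lemma 7. With $L$ rounded to polynomially many bits as the cost, this is a PLS problem.

(iii) Delete a positive entry. After renumbering, $\alpha_i<0$ for all $i\ge2$. Define

$$W(r)=\min\{L(z)\mid z\in\mathcal Z,\ z_1=r\},$$

with $W(r)=+\infty$ if the slice is empty. On each slice, $L$ is strongly convex with modulus at least $1/K$. For rational $r$, a feasible point within $\delta$ of the optimal value can be computed in time polynomial in the data and $\log(1/\delta)$ [21]. By the separation in Lemma 6, values of $W$ at rational points can thus be compared exactly in polynomial time.

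Maintain an interval whose midpoint has a finite value of $W$ that is no larger than the values at both endpoints. Initially, take a feasible midpoint and infeasible endpoints. At each step, choose the best among the midpoint and the two quarter points. Center an interval of half the length there. This preserves the invariant.

After polynomially many steps, the length is at most $\delta$. By the invariant, the minimum of $L$ over the corresponding slab of $\mathcal Z$ is attained at a point $z^*$ whose first coordinate is interior to the interval. So $z^*$ is a local minimizer on $\mathcal Z$.

By Hoffman's bound [20], the slice through $z^*$ and the midpoint slice are within Hausdorff distance $K\delta$. Lipschitz continuity and strong convexity then place every $\delta$-optimal point of the midpoint slice within $K\sqrt\delta$ of $z^*$. By Hoffman's bound again, its computed preimage is within $K\sqrt\delta$ of a preimage of $z^*$. Take $\delta=(\epsilon/K)^2$. □

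We always have $p_+,p_-\ge1$, so Corollary 1 and Theorem 3 cover every rational exponent vector. The hard case needs $p\ge4$, because $p_++p_-\le p+1$.

Multiplying $\alpha$ by a positive constant does not change the local minimizers. The hardness of $\mathrm{Local}(\alpha)$ therefore holds whenever $p_+\ge3$, $p_-\ge2$ and all ratios $\alpha_i/\alpha_j$ are rational. The next theorem shows that, unless NP = coNP, the last condition cannot be dropped.

**Theorem 4.** *Let $p=4$, and let $\alpha$ be real algebraic with some ratio $\alpha_i/\alpha_j$ irrational. Then $\mathrm{Local}(\alpha)$ reduces to a problem in TFNP.*

*Proof.* A certificate consists of an algebraic point $z$ of bounded degree and at most eight rational points of $\mathcal Y$, whose images form a set $T$. We require that

(a) $z$ minimizes $L$ on $\operatorname{conv}T$;

(b) $z$ is a KKT point on $\mathcal Z$, and $C(z)\subseteq z+\operatorname{cone}(T-z)$.

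Condition (a) can be checked in polynomial time by Lemma 6 and Baker's theorem. Condition (b) says that a bounded number of linear inequalities are valid on $\mathcal Y$, or on its intersection with a hyperplane. Their coefficients lie in a number field of bounded degree. We include dual multipliers for them in the certificate, and these have polynomial encoding length by Cramer's rule.

Near $z$, the polytope $\operatorname{conv}T$ coincides with $z+\operatorname{cone}(T-z)$. So (a), (b) and Lemma 7 show that $z$ is a local minimizer. Rounding its convex weights solves $\mathrm{Local}(\alpha)$.

It remains to show that a certificate of polynomial size exists. By Lemma 6, there is a global minimizer $z$ of bounded degree and polynomial encoding length. Let $G$ be the smallest face of $\mathcal Z$ containing $z$. Then $G\subseteq C(z)$, and $\dim C(z)\le3$ because $\nabla L(z)\ne0$.

Suppose that $\dim C(z)-\dim G=3$. Then $z$ is a rational vertex, and $\nabla L(z)=(\alpha_i/z_i)_i$ is normal to a rational hyperplane. This makes all ratios $\alpha_i/\alpha_j$ rational, contrary to the hypothesis.

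The tangent cone of $C(z)$ at $z$ is therefore the sum of the direction space of $G$ and at most two rays. By Steinitz's theorem, at most six vertices of $G$ suffice to contain $z$ in their convex hull and to generate this direction space as a cone from $z$. At most two more vertices of $C(z)$ generate the rays. Let $T$ consist of these vertices, and choose vertices of $\mathcal Y$ as their preimages. Then (a) and (b) hold. □

For example, let $f=\ell_1\ell_2\ell_3/\ell_4^{\beta}$ with a fixed algebraic $\beta>0$. If $\beta$ is rational and $\beta<3$, finding a local minimizer is $\mathrm{FP}^{\mathrm{NP}}$-complete, even when there is only one. For every other such $\beta$, it is not NP-hard unless NP = coNP.

## 5. Conclusions

Assuming NP ≠ coNP, we have determined the fixed rational exponent vectors for which LMP with a single local minimizer is NP-hard. They are those with $p_+\ge3$ and $p_-\ge2$, and for them the problem is $\mathrm{FP}^{\mathrm{NP}}$-complete. When all exponents are positive, NP-hardness does depend on the presence of several local minimizers. With one negative exponent among four, it can persist with only one.

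The objective gaps in our instances are exponentially small, so the results are consistent with iteration bounds that are polynomial in $1/\epsilon$ for fixed $p$, such as the one in [4]. The instances may also have many KKT points. For five or more factors with $p_+\ge3$, $p_-\ge2$ and some irrational ratio of exponents, we leave the classification open.
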